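# An Inertial Hybrid Forward–Backward Algorithm That Converges Strongly on Convex Problems and Linearly on Strongly Convex Ones

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hybrid steepest descent and Tikhonov terms make forward–backward splitting strongly convergent, but they destroy its linear rate on well-conditioned problems. We show that this loss can be avoided with coefficients that are fixed in advance. For composite convex minimization in a Hilbert space, we give a single-loop inertial algorithm that converges strongly whenever a minimizer exists, with objective error $o(n^{-2})$. The same algorithm converges linearly when the minimizer is unique and has quadratic growth, without knowing the modulus. Its limit solves the upper-level variational inequality up to a tolerance that can be made arbitrarily small. For general monotone inclusions with a cocoercive forward operator, a second strongly convergent algorithm attains any prescribed rate $e^{-o(n)}$ on strongly monotone problems. The tolerance is necessary: a method with prescribed coefficients whose evaluation points always converge to the nearest solution converges linearly on no problem, unless it starts at a solution.

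**Keywords:** forward–backward method; hybrid steepest descent; inertial extrapolation; strong convergence; linear convergence

## 1. Introduction

Throughout, $H$ is a real Hilbert space. Given a maximally monotone operator $A:H\to2^H$ and a $\rho$-cocoercive operator $B:H\to H$, consider the problem

$$\text{find } x\in H \text{ with } 0\in Ax+Bx, \tag{1}$$

whose solution set $\Omega$ is assumed to be nonempty. The main example is the minimization of a sum $f+\varphi$ of convex functions, where $A=\partial\varphi$ and $B=\nabla f$. The forward–backward method [2] iterates

$$T=(Id+\nu A)^{-1}(Id-\nu B),\qquad 0<\nu<2\rho. \tag{2}$$

It converges linearly if $A+B$ is strongly monotone, but in general it converges only weakly [3].

The standard remedy goes back to Halpern [4] and Yamada [5]. One takes a strongly monotone Lipschitz operator $S$ and steers the iterates towards the unique point

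$$a\in\Omega\quad\text{with}\quad\langle Sa,z-a\rangle\ge0,\quad\forall z\in\Omega. \tag{3}$$

To speed up this process, Liu, Qin and Yao [1] added an inertial step in the manner of [6]:

$$w_n=p_n+\mu_n(p_n-p_{n-1}),\qquad q_n=Tw_n,\qquad p_{n+1}=q_n-\delta\eta_nSq_n. \tag{4}$$

They proved strong convergence to $a$ under conditions that include $\sum\eta_n=\infty$. However, the last step of (4) gives

$$\|p_{n+1}-a\|+\|q_n-a\|\ge\delta\eta_n\|Sq_n\|.$$

Thus, if $Sa\ne0$, the errors are not even summable, whatever the inertia and however well conditioned the problem is.

Later work has reduced this bias. In convex minimization, the FISTA scheme [7] with $\mu_n=1-\alpha/n$, $\alpha>3$, converges weakly with objective error $o(n^{-2})$ [8,9]. Schemes of this type converge linearly under strong convexity of unknown modulus [10,11], and their strong convergence is known in special cases such as [12]. Tikhonov terms were added in [13,14]. Recently Shehu [15] obtained strong convergence to the nearest minimizer together with the rate $o(n^{-2})$, using the Tikhonov weight $c/n^2$; see also [16]. A bias of polynomial order remains in these schemes. Linearly convergent Halpern methods are given in [17], using the contraction factor, and in [18], using adaptive weights with guarantees for contractions only.

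This leaves a basic question. *Must a method with prescribed coefficients give up the linear rate in order to converge strongly?* We prove the following.

1. In composite convex minimization it need not (Theorem 1). One algorithm converges strongly, has objective error $o(n^{-2})$, and converges linearly at a unique minimizer with quadratic growth. Its limit can be made arbitrarily close to $a$, with no error bound assumed.
2. For Problem (1), strong convergence is compatible with every rate $e^{-\psi(n)}$, $\psi(n)=o(n)$, on strongly monotone problems (Theorem 2).
3. What forces the bias is *exact* selection of the nearest solution. It rules out the rate $O(n^{-2-\varepsilon})$ in convex minimization, and $O(n^{-1-\varepsilon})$ for cocoercive equations, on every problem that is not solved by the starting point (Theorem 3).

These statements concern all points at which the operator is evaluated. Fast convergence of a subsequence is easy to arrange by inserting long runs of $T$ into (4), but each hybrid step then throws the iterate back. To our knowledge, no earlier method with prescribed coefficients has the properties in item 1.

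The new device is to evaluate $T$ at two nearby points and to use the difference to cancel the part of $Sp_n$ that is almost orthogonal to $\Omega-\Omega$. The update resembles gradient tracking in distributed optimization [19], and anchors that move have been used for other purposes in [20]. Our energy extends that of [9]. Theorem 3 uses the polynomial description of methods with prescribed coefficients, as in [21].

## 2. Preliminaries

The map $T$ is nonexpansive and its fixed point set is the closed convex set $\Omega$. Hence $\frac12(Id-T)$ is $1$-cocoercive; see [22].

**Lemma 1** (cf. [7]). *Let $f$ be convex with $L$-Lipschitz gradient, and let $\varphi$ be proper, convex and lower semicontinuous. Suppose that $f+\varphi$ has a minimizer, and put*
$$F=\nu\big(f+\varphi-\min(f+\varphi)\big),\qquad\tau=1-\nu L.$$
*Then, for all $x,y\in H$,*
$$F(Ty)+\tfrac12\|Ty-x\|^2+\tfrac\tau2\|y-Ty\|^2\le F(x)+\tfrac12\|y-x\|^2.$$

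**Proof.** The point $Ty$ minimizes the $1$-strongly convex function $\nu\varphi+\nu\langle\nabla f(y),\cdot-y\rangle+\frac12\|\cdot-y\|^2$. Compare its values at $Ty$ and $x$, and use the descent lemma and the convexity of $f$. □

**Lemma 2** (cf. [23]). *Let $t_n\ge0$ and $t_{n+1}\le(1-\lambda_n)t_n+\lambda_nc_n$, where $\lambda_n\in[0,1]$ and $\sum\lambda_n=\infty$. Then $\limsup t_n\le\max\{0,\limsup c_n\}$.*

**Lemma 3.** *Let $(X_i,G_i)_{i\in I}$ be any family in $H\times H$.*

*(i) If $\langle G_i-G_j,X_i-X_j\rangle\ge\|G_i-G_j\|^2$ for all $i,j$, then some $1$-cocoercive operator on $H$ maps each $X_i$ to $G_i$.*

*(ii) (cf. [24,25]) If there are numbers $f_i$ with $f_i\ge f_j+\langle G_j,X_i-X_j\rangle+\frac12\|G_i-G_j\|^2$ for all $i,j$, then some convex function with $1$-Lipschitz gradient has gradient $G_i$ at each $X_i$.*

**Proof.** For (i), apply Kirszbraun's theorem to $X_i\mapsto X_i-2G_i$. For (ii), the function $G\mapsto\sup_i\{\langle G,X_i\rangle-f_i+\frac12\|G-G_i\|^2\}$ is $1$-strongly convex and lower semicontinuous. At $G_j$ the supremum is attained by $i=j$, so $X_j$ is a subgradient there. The conjugate function has the required properties. □

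**Lemma 4** (Markov, Bernstein; see [26]). *Let $P$ be a polynomial of degree at most $n$. If $|P|\le K$ on $[0,1]$, then $|P'|\le2Kn^2$ there. If $|P|\le K$ on the disc $|\lambda-\frac12|\le\frac12$, then $|P'|\le2Kn$ there.*

## 3. Main Results

### 3.1. Convex Minimization

**Assumption 1.** (a) $S:H\to H$ is $\kappa$-strongly monotone and $\iota$-Lipschitz continuous, with $\kappa>0$. It need not be a gradient.

(b) $A=\partial\varphi$ and $B=\nabla f$, with $f,\varphi,F,\tau$ as in Lemma 1, and $0<\nu<1/L$.

Fix an integer $N\ge5$ and put

$$\mu_n=1-\frac5n,\quad\sigma_n=n^{-2/3},\quad\eta_n=\frac1{n^2\ln n\,\ln\ln n},\quad\chi_n=\min\Big\{1,\max\Big\{0,\frac nN-1\Big\}\Big\}.$$

We number the iterations from $n=5$ to keep the formulas short.

> **Algorithm 1:** The two-point hybrid forward–backward algorithm
>
> Initialize $p_4=p_5\in\operatorname{dom}\varphi$ and $r_5=0$. For $n=5,6,\dots$:
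>
> 1. $w_n=p_n+\mu_n(p_n-p_{n-1})-\eta_nr_n$;
> 2. $y_n^\pm=w_n\pm\sigma_nr_n$ and $q_n^\pm=Ty_n^\pm$;
> 3. $p_{n+1}=\frac12(q_n^++q_n^-)$;
> 4. $r_{n+1}=\dfrac{q_n^+-q_n^-}{2\sigma_n}+\chi_{n+1}Sp_{n+1}-\chi_nSp_n$.

**Remark 1.** An iteration costs two evaluations of $T$ and one of $S$, and only $L$ has to be known. The factor $\chi_n$ switches $S$ on between the indices $N$ and $2N$. Write $r_n=\chi_nSp_n-v_n$. Subtracting from $S$ a vector orthogonal to $\Omega-\Omega$ does not change (3). We shall see that $v_n$ is always almost orthogonal to $\Omega-\Omega$, and that it cancels $Sa$ at a linear rate in case (iii) below.

**Theorem 1.** *Let Assumption 1 hold and let $a$ solve (3). Algorithm 1 has the following properties.*

*(i) The sequences $(p_n)$, $(y_n^\pm)$ and $(q_n^\pm)$ converge strongly to one point $a^*\in\Omega$. Moreover, $F(p_n)=o(n^{-2})$ and $\|p_n-p_{n-1}\|=o(n^{-1})$.*

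*(ii) Put $R^2=F(p_5)+\|p_5-a\|^2+\|Sa\|^2$. There are $N_0$ and $C$, depending only on $\kappa$ and $\iota$, such that for $N\ge N_0$,*
$$\|a^*-a\|\le CRN^{-1/6},\qquad F(p_n)\le CR^2n^{-2}\quad(n\ge5).$$

*(iii) Suppose that $F(x)\ge\frac m2\|x-a\|^2$ near $a$ for some $m\in(0,1]$. Then $a^*=a$, and each sequence $(x_n)$ in (i) satisfies*
$$\limsup_{n\to\infty}\|x_n-a\|^{1/n}\le(1+\tau m/13)^{-1/2}.$$

We first establish the basic inequalities. Set $q_4^\pm=p_5$ and $\gamma_n=n\eta_n$, and define

$$s_n=p_n-p_{n-1},\qquad d_n=\tfrac12(q_{n-1}^+-q_{n-1}^-),\qquad b_n=\chi_nSp_n-\chi_{n-1}Sp_{n-1},$$
$$\Phi_n=\tfrac12\big(F(q_{n-1}^+)+F(q_{n-1}^-)\big),\qquad g_n^\pm=y_n^\pm-q_n^\pm,$$
$$\bar g_n=\tfrac12(g_n^++g_n^-),\qquad\hat g_n=\tfrac12(g_n^+-g_n^-),\qquad G_n=\|\bar g_n\|^2+\|\hat g_n\|^2. \tag{5}$$

Then $q_{n-1}^\pm=p_n\pm d_n$ and $F(p_n)\le\Phi_n$. Step 4 of the algorithm and the nonexpansiveness of $T$ give

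$$d_n=\sigma_{n-1}(r_n-b_n),\qquad\|r_{n+1}\|\le\|r_n\|+\|b_{n+1}\|,\qquad v_{n+1}-v_n=\hat g_n/\sigma_n. \tag{6}$$

For $x\in\operatorname{dom}\varphi$, put

$$D_n^\pm(x)=F(x)-F(q_n^\pm)+\tfrac12\|y_n^\pm-x\|^2-\tfrac12\|q_n^\pm-x\|^2,\qquad D_n=\tfrac12(D_n^++D_n^-),$$

and

$$E_n(x)=(n-1)(n+2)\Phi_n+\tfrac12\|(n-5)s_n+3(p_n-x)\|^2+\tfrac32\|p_n-x\|^2+\tfrac{5n-9}2\|s_n\|^2+\tfrac32(n-1)\|d_n\|^2.$$

**Lemma 5.** *For $n\ge5$ and $x,z\in\operatorname{dom}\varphi$, one has $D_n(x)\ge0$ and*

$$|\langle v_{n+1}-v_n,x-z\rangle|\le\big(D_n(x)+D_n(z)\big)/\sigma_n, \tag{7}$$

$$\Phi_{n+1}+\tfrac12\|s_{n+1}\|^2+\tfrac\tau2G_n\le\Phi_n+\tfrac12\|w_n-p_n\|^2+\tfrac12\|\sigma_nr_n-d_n\|^2, \tag{8}$$

$$E_{n+1}(x)+3nD_n(x)+\tfrac n2(\Phi_n+\|s_n\|^2)\le E_n(x)+3nF(x)-3\gamma_n\langle r_n,p_n-x\rangle+\xi_n. \tag{9}$$

*Here $\xi_n=n\gamma_n^2\|r_n\|^2+C\sigma_n^2(\|r_n\|^2+n^2\|b_n\|^2)$, and $C$ is an absolute constant.*

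**Proof.** Lemma 1 shows that $D_n^\pm\ge0$. Also
$$D_n^\pm(x)-D_n^\pm(z)=F(x)-F(z)-\langle g_n^\pm,x-z\rangle.$$
Subtracting these two identities gives $|\langle\hat g_n,x-z\rangle|\le D_n(x)+D_n(z)$, which is (7). For (8), apply Lemma 1 with $y=y_n^\pm$ and $x=q_{n-1}^\pm$, average, and use the parallelogram law.

To prove (9), let $\zeta_n=\frac12\|p_n-x\|^2$ and $Z_n=(n-5)(\zeta_n-\zeta_{n-1})+4\zeta_n$. Since $\zeta_n-\zeta_{n-1}=\langle s_n,p_n-x\rangle-\frac12\|s_n\|^2$, one has

$$E_n(x)=(n-1)(n+2)\Phi_n+\tfrac12(n-1)^2\|s_n\|^2+3Z_n+\tfrac32(n-1)\|d_n\|^2.$$

Moreover, $Z_{n+1}-Z_n=n[\zeta_{n+1}-\zeta_n-\mu_n(\zeta_n-\zeta_{n-1})]$. Expanding $\|w_n-x\|^2$ in the definition of $D_n$ therefore gives

$$\begin{aligned}\Phi_{n+1}+D_n(x)+\frac{Z_{n+1}-Z_n}n+\tfrac12\|d_{n+1}\|^2={}&F(x)+\tfrac{\mu_n+\mu_n^2}2\|s_n\|^2\\&-\eta_n\langle r_n,p_n-x+\mu_ns_n\rangle+\tfrac{\eta_n^2+\sigma_n^2}2\|r_n\|^2.\end{aligned}$$

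Add $3n$ times this identity to $n^2$ times (8), and use $\mu_n^2\le\mu_n$. The result is

$$\begin{aligned}E_{n+1}(x)+3nD_n(x)\le{}&E_n(x)-(n-2)\Phi_n-(n+3)\|s_n\|^2+3nF(x)-3\gamma_n\langle r_n,p_n-x\rangle\\&-(n-5+3\mu_n)\gamma_n\langle r_n,s_n\rangle+\gamma_n^2\|r_n\|^2\\&+\tfrac12n^2\|\sigma_nr_n-d_n\|^2+\tfrac32\big(n\sigma_n^2\|r_n\|^2-(n-1)\|d_n\|^2\big).\end{aligned}$$

By Young's inequality, the second line is at most $\frac n2\|s_n\|^2+n\gamma_n^2\|r_n\|^2$. By (6),

$$\|\sigma_nr_n-d_n\|\le C\sigma_n\big(\|r_n\|/n+\|b_n\|\big). \tag{10}$$

Since $\sigma_n^2\|r_n\|^2-\|d_n\|^2\le2\sigma_n\|r_n\|\|\sigma_nr_n-d_n\|$, the third line is at most $C\sigma_n^2(\|r_n\|^2+n^2\|b_n\|^2)$. This proves (9). □

**Proof of Theorem 1.** The letters $C,c$ denote positive constants that depend only on $\kappa,\iota$. They do not depend on the integer $N_0$, which will be enlarged finitely many times. Put

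$$n_0=\max\{N,N_0\},\qquad\Lambda_0=R^2+\|v_{n_0}\|^2+\max_{n\le n_0}E_n(a).$$

Fix $k\ge n_0$ and let $\Lambda=\Lambda_0+\max_{n\le k}E_n(a)$. In Steps 1–3 the indices $j,l,n$ are at most $k$.

*Step 1. The increments of $(v_n)$ are almost orthogonal to $\Omega-\Omega$.* We have $\|b_n\|\le\iota\|s_n\|+(\chi_n-\chi_{n-1})\|Sp_n\|$ and $\chi_n-\chi_{n-1}\le2/n$. The definition of $E_n$ and (6) therefore give

$$\|p_n-a\|+\|Sp_n\|+n\|s_n\|+n\|b_n\|\le C\sqrt\Lambda,\quad n^2F(p_n)\le\Lambda,\quad\|r_n\|\le C\sqrt\Lambda\ln n. \tag{11}$$

Put $\Lambda_x=\Lambda+\|x-a\|^2$. Then $E_n(x)\le C\Lambda_x$. Since $\gamma_n\ln n\le C/n$, (9) and (11) imply

$$3nD_n(x)\le E_n(x)-E_{n+1}(x)+3nF(x)+C\Lambda_x/n.$$

Multiply by the decreasing factor $1/(n\sigma_n)=n^{-1/3}$ and sum. As $E_n(x)\ge0$, we obtain

$$\sum_{n=j}^{l-1}\frac{D_n(x)}{\sigma_n}\le Cj^{-1/3}\Lambda_x+l^{5/3}F(x).$$

The last term vanishes on $\Omega$, and it is at most $\Lambda j^{-1/3}$ for $x=p_l$. Hence (7) yields, for $j\le l$,

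$$|\langle v_l-v_j,x-z\rangle|\le Cj^{-1/3}(\Lambda_x+\Lambda_z),\qquad x\in\Omega\cup\{p_l\},\ z\in\Omega. \tag{12}$$

*Step 2. A sharper bound for $r_n$.* By the strong monotonicity of $S$,

$$-\langle r_n,p_n-x\rangle\le-\kappa\chi_n\|p_n-x\|^2+\langle v_n-\chi_nSx,p_n-x\rangle. \tag{13}$$

For $n\ge n_0$, (11) and (12) show that

$$\langle v_n-\chi_nSa,p_n-a\rangle\le C\sqrt{\Lambda_0\Lambda}+Cn_0^{-1/3}\Lambda. \tag{14}$$

Let $\Sigma_n=\sum_{j=n_0}^nj\|s_j\|^2$ and $\Gamma_n=1+\sum_{j=5}^n\gamma_j$. From $\|r_{n_0}\|\le\|Sp_{n_0}\|+\|v_{n_0}\|$, (6) and the Cauchy–Schwarz inequality,

$$\|r_n\|^2\le\Big(C\sqrt\Lambda+\iota\sum_{j=n_0}^n\|s_j\|\Big)^2\le C(\Lambda+\Sigma_n\ln n).$$

Sum (9) with $x=a$ from $n_0$ to $n$. Use the last estimate for the first term of $\xi_j$ and (11) for the second. With (13) and (14), this gives

$$\Sigma_n\le C\Lambda\Gamma_n+C\Sigma_n\sum_{j\ge n_0}j\gamma_j^2\ln j.$$

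The series $\sum1/(j\ln j\,(\ln\ln j)^2)$ converges, so the last term can be absorbed if $N_0$ is large. Thus $\|r_n\|^2\le C\Lambda\Gamma_n\ln n$.

Now $\Gamma_n$ grows like $\ln\ln\ln n$, so $n\gamma_n\Gamma_n\ln n\to0$. Also $\sigma_n^2\ln^2n=o(\gamma_n)$ and $n\|d_n\|^2\le C\Lambda n^{-1/3}\ln^2n$. Hence there is a sequence $\varepsilon_n\downarrow0$, depending only on $\kappa,\iota$, such that

$$\xi_n+\gamma_nn\|d_n\|^2\le\gamma_n\varepsilon_n\Lambda\qquad(n\ge n_0). \tag{15}$$

*Step 3. Boundedness.* Since $\gamma_n\le C/n$, there is $c>0$ with $c\gamma_n\le1$ and

$$c\chi_n\gamma_nE_n(x)\le\tfrac n2(\Phi_n+\|s_n\|^2)+3\kappa\chi_n\gamma_n\|p_n-x\|^2+\gamma_nn\|d_n\|^2.$$

Combining this with (9), (13) and (15), we find for $x\in\Omega$ and $n\ge n_0$ that

$$E_{n+1}(x)\le(1-c\chi_n\gamma_n)E_n(x)+\gamma_n\big(3\langle v_n-\chi_nSx,p_n-x\rangle+\varepsilon_n\Lambda\big). \tag{16}$$

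Take $x=a$ and use (14). We have $\sum_{n=n_0}^{2n_0}\gamma_n\le C$, and $\chi_n=1$ for $n\ge2n_0$. Induction therefore gives

$$\Lambda\le C\Lambda_0+C\sqrt{\Lambda_0\Lambda}+C(n_0^{-1/3}+\varepsilon_{n_0})\Lambda.$$

For large $N_0$ this implies $\Lambda\le C\Lambda_0$, independently of $k$. Letting $k\to\infty$, we may from now on use (11), (12) and (16) with no upper limit on the indices and with $\Lambda\le C\Lambda_0$.

*Step 4. Proof of (i) and (ii).* For $j\ge n_0$, let $a_j\in\Omega$ solve (3) with $S-v_j$ in place of $S$. Adding the two variational inequalities and using (12), we get

$$\kappa\|a_j-a\|^2\le\langle v_j,a_j-a\rangle\le\|v_{n_0}\|\|a_j-a\|+Cn_0^{-1/3}(\Lambda+\|a_j-a\|^2).$$

For large $N_0$ it follows that

$$\|a_j-a\|^2\le C\|v_{n_0}\|^2+Cn_0^{-1/3}\Lambda. \tag{17}$$

Fix $j$. The sequence $(p_n)$ is bounded and $F(p_n)\to0$, so its weak cluster points lie in $\Omega$. The definition of $a_j$ gives
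$$\limsup_{n\to\infty}\langle v_j-Sa_j,p_n-a_j\rangle\le0.$$
By (12) and (17), $\langle v_n-v_j,p_n-a_j\rangle\le Cj^{-1/3}\Lambda$ for $n\ge j$. Since $\sum\gamma_n=\infty$, (16) and Lemma 2 yield

$$\limsup_{n\to\infty}E_n(a_j)\le Cj^{-1/3}\Lambda.$$

As $j$ is arbitrary, $(p_n)$ is a Cauchy sequence, its limit is $a^*=\lim_ja_j\in\Omega$, and $n^2(\Phi_n+\|s_n\|^2)\to0$. By (11), $y_n^\pm-p_n\to0$, and hence also $q_n^\pm\to a^*$. This proves (i).

If $N\ge N_0$, then $n_0=N$, and $r_n=b_n=v_n=0$ for $n\le N$. So (9) gives $E_n(a)\le E_5(a)\le28R^2$ for these $n$, whence $\Lambda\le CR^2$. Now (ii) follows from (11) and (17).

*Step 5. Proof of (iii).* The growth condition and the convexity of $\Omega$ force $\Omega=\{a\}$. By (i), the growth condition applies to $q_n^\pm$ for large $n$. Hence

$$\|p_n-a\|^2+\|d_n\|^2\le2\Phi_n/m. \tag{18}$$

For $q=q_n^\pm$ and $g=g_n^\pm$, Lemma 1 and Young's inequality give
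$$F(q)\le\langle g,q-a\rangle+\tfrac12\|g\|^2\le\tfrac12F(q)+\tfrac3{2m}\|g\|^2.$$
Therefore

$$\Phi_{n+1}\le3G_n/m,\qquad\|p_{n+1}-a\|^2\le6G_n/m^2. \tag{19}$$

Put $W_n=\Phi_n+\frac12\|s_n\|^2$ and $J_n=\langle s_n,p_n-a\rangle$. For $n>2N$ we have $\|b_n\|\le\iota\|s_n\|$, so $\sigma_n\|r_n\|=O(\sqrt{W_n})$ by (6) and (18). From (10), $\mu_n\to1$ and $\eta_n/\sigma_n\to0$, it follows that

$$\|\sigma_nr_n-d_n\|+\|w_n-p_n-s_n\|\le o(1)\sqrt{W_n}.$$

Thus (8) becomes $W_{n+1}+\frac\tau2G_n\le(1+o(1))W_n$. Since $s_{n+1}=w_n-p_n-\bar g_n$, (18) and (19) also give

$$\begin{aligned}J_{n+1}&=\|s_{n+1}\|^2+\langle s_{n+1},p_n-a\rangle\\&\ge J_n+\|s_{n+1}\|^2-\|\bar g_n\|\big(\|p_{n+1}-a\|+\|s_{n+1}\|\big)-o(1)W_n\\&\ge J_n+\tfrac12\|s_{n+1}\|^2-\tfrac3mG_n-o(1)W_n.\end{aligned}$$

Let $V_n=W_n-\frac{\tau m}{12}J_n$. The last two estimates and (19) show that

$$V_{n+1}+\tfrac{\tau m}{12}W_{n+1}\le V_n+o(1)W_n.$$

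By (18), $|J_n|\le W_n/\sqrt m$, so $\frac{11}{12}W_n\le V_n\le\frac{13}{12}W_n$. Hence $(1+\tau m/13)V_{n+1}\le(1+o(1))V_n$. The points $p_n$, $y_n^\pm$ and $q_n^\pm$ all lie within $O(\sqrt{W_n})$ of $a$, and (iii) follows. □

**Remark 2.** If $f+\varphi$ is $\mu$-strongly convex with $\mu\le L$, and $\nu=1/(2L)$, the rate in (iii) is $e^{-cn\mu/L}$ with an absolute $c>0$. This is the order of the plain forward–backward rate, and it does not depend on $N$.

### 3.2. General Monotone Inclusions

We now allow any $A$ and $B$ as in (1). We take $S=Id-p_1$, so that $a=Proj_\Omega\,p_1$, and we drop the inertial term. Put $M=\frac12(Id-T)$ and $I_k=\{2^k,\dots,2^{k+1}-1\}$.

> **Algorithm 2:** The two-point algorithm without the inertial term
>
> Initialize $u_1=p_1\in H$. For $n=1,2,\dots$:
>
> 1. $y_n^\pm=p_n+(\beta_n\pm\beta_n^2)(p_n-u_n)$ and $g_n^\pm=My_n^\pm$;
> 2. $u_{n+1}=u_n+\frac{\beta_n}2(g_n^+-g_n^-)$;
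> 3. $p_{n+1}=\eta_nu_{n+1}+(1-\eta_n)\big(p_n-\frac12(g_n^++g_n^-)\big)$.

**Assumption 2.** (C₁) $(\beta_n)$ is positive, nonincreasing and tends to $0$.

(C₂) $\eta_n=2^{-k}\theta_k$ for $n\in I_k$, where $\theta_k\in[0,1]$, $\theta_k\to0$ and $\sum\theta_k=\infty$.

(C₃) $\beta_1+\sum\beta_n\eta_n\le\delta\le1/10$.

(C₄) $\eta_n=o(\beta_n^4)$.

**Theorem 2.** *Let Assumption 2 hold.*

*(i) The sequences $(p_n)$ and $(y_n^\pm)$ converge strongly to one point $a^*\in\Omega$, and $\|a^*-a\|\le8\sqrt\delta\,\|p_1-a\|$.*

*(ii) Suppose that $\|x-a\|\le K\|Mx\|$ near $a$ for some $K>0$. This holds if $A+B$ is strongly monotone. Then*
$$\|p_n-a\|+\|y_n^\pm-a\|=O\Big(\exp\Big(-\frac1{16K^2}\sum_{j<n}\beta_j^3\Big)\Big).$$

*(iii) Given $\delta\in(0,1/10]$ and a positive function $\psi(n)=o(n)$, the parameters can be chosen, independently of the problem, so that the bound in (ii) is $O(e^{-\psi(n)})$ for every $K$.*

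**Proof.** Define $\bar g_n,\hat g_n,G_n$ by (5). In this proof we put

$$r_n=p_n-u_n,\quad w_n=p_n+\beta_nr_n,\quad\tilde p_n=p_n-\bar g_n,\quad\tilde r_n=\tilde p_n-u_{n+1}=r_n-\bar g_n-\beta_n\hat g_n,$$
$$D_n^\pm(x)=\langle g_n^\pm,y_n^\pm-x\rangle,\qquad D_n(x)=\tfrac12\big(D_n^+(x)+D_n^-(x)\big)=\langle\bar g_n,w_n-x\rangle+\beta_n^2\langle\hat g_n,r_n\rangle.$$

The cocoercivity of $M$ gives $\langle\hat g_n,r_n\rangle\ge0$. For $z\in\Omega$ it gives $D_n^\pm(z)\ge0$ and $D_n(z)\ge G_n$.

Let $E_n(x)=\frac12\|p_n-x\|^2+\frac{\beta_n}2\|r_n\|^2$, and define $\tilde E_n(x)$ in the same way from $\tilde p_n,\tilde r_n$. Expanding the squares, and then using convexity and $r_{n+1}=(1-\eta_n)\tilde r_n$, we obtain

$$\tilde E_n(x)\le E_n(x)-D_n(x)+\tfrac34G_n,\qquad E_{n+1}(x)\le(1-\eta_n)\tilde E_n(x)+\tfrac{\eta_n}2\|u_{n+1}-x\|^2. \tag{20}$$

*Step 1. Boundedness.* Fix $z\in\Omega$ and $k$, and let $U=\max_{n\le k+1}\|u_n-z\|$. For $n\le k$, (20) gives $\tilde E_n(z)\le E_n(z)\le U^2/2$, hence $\|\tilde r_n\|\le2U$, and also
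$$\tfrac14D_n(z)\le E_n(z)-E_{n+1}(z)+\tfrac12\eta_nU^2.$$
Thus $\sum_{n\le k}\beta_nD_n(z)\le2\delta U^2$. Next,

$$\begin{aligned}\langle\hat g_n,u_n-z\rangle&=\tfrac12\big(D_n^+(z)-D_n^-(z)\big)-\beta_n^2\langle\bar g_n,r_n\rangle-(1+\beta_n)\langle\hat g_n,r_n\rangle\\&\le D_n(z)+\beta_n^2\langle\tilde r_n-r_n,r_n\rangle,\end{aligned}$$

and so

$$\|u_{n+1}-z\|^2\le\|u_n-z\|^2+3\beta_nD_n(z)+\beta_n^3(\|\tilde r_n\|^2-\|r_n\|^2).$$

Since $r_{n+1}=(1-\eta_n)\tilde r_n$, the partial sums of the last term up to $k$ are at most $4U^2(\beta_1^3+2\sum\beta_n^3\eta_n)\le8\delta^3U^2$. Therefore $U^2\le\|p_1-z\|^2+(6\delta+8\delta^3)U^2$. As $k$ is arbitrary,

$$\sup_n\|u_n-z\|^2\le3\|p_1-z\|^2,\qquad\sum_n\beta_nD_n(z)\le6\delta\|p_1-z\|^2. \tag{21}$$

In particular, all the sequences are bounded.

*Step 2. The candidate limit.* Let $u_\infty$ be a weak cluster point of $(u_n)$ and put $a^*=Proj_\Omega\,u_\infty$. As in (7), for $z,z'\in\Omega$,

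$$|\langle u_\infty-u_j,z-z'\rangle|\le\sum_{n\ge j}\beta_n\big(D_n(z)+D_n(z')\big). \tag{22}$$

By (21), $\|a^*-a\|\le\|u_\infty-a\|\le2\|p_1-a\|$, so $\|p_1-a^*\|\le3\|p_1-a\|$. The projection is firmly nonexpansive, so (21) and (22) give

$$\|a^*-a\|^2\le\langle u_\infty-u_1,a^*-a\rangle\le60\delta\|p_1-a\|^2.$$

*Step 3. An averaged variational inequality.* Let $\mathcal B$ be any closed ball containing $a^*$ and all $w_n,y_n^\pm$. The constants $C$ may now depend on $\mathcal B$ and on the problem. For $x\in\mathcal B$, (20) gives
$$D_n(x)\le V_n(x)-V_{n+1}(x)+C\eta_n,\qquad V_n(x):=E_n(x)+3E_n(a^*)\in[0,C].$$
Put $\delta_j=\beta_j+\sum_{n\ge j}\beta_n\eta_n$, which tends to $0$. For every interval $J\subset I_k$ and all $j\le l$, we obtain

$$\sum_{n\in J}D_n(x)\le C,\qquad\sum_{n=j}^l\beta_nD_n(x)\le C\delta_j\qquad(x\in\mathcal B). \tag{23}$$

By monotonicity,

$$\langle Mx,w_i-x\rangle\le D_i(x),\qquad\forall x\in H. \tag{24}$$

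Let $\bar w_k$ be the average of $w_i$ over $I_k$. Since $\mathcal B$ is arbitrary, (23) and (24) show that each weak cluster point $z$ of $(\bar w_k)$ satisfies $\langle Mx,z-x\rangle\le0$ for all $x\in H$. Taking $x=z-tMz$ and $t\downarrow0$ gives $z\in\Omega$. Hence (22), (23) and the definition of $a^*$ imply

$$\limsup_{k\to\infty}\langle u_j-a^*,\bar w_k-a^*\rangle\le C\delta_j. \tag{25}$$

With $x=y_n^+$, (24) reads $-D_n^+(w_i)\le D_i(y_n^+)$. Therefore

$$\begin{aligned}\langle\hat g_n,w_i-a^*\rangle&=\tfrac12\big(D_n^+(a^*)-D_n^-(a^*)\big)+D_n(w_i)-D_n^+(w_i)\\&\le D_n(a^*)+D_n(w_i)+D_i(y_n^+).\end{aligned}$$

Let $2^k\ge j$. Multiply by $2^{-k}\beta_n$ and sum over $i\in I_k$ and $j\le n<i$. Sum the first two terms over $n$ first, and the third over $i$ first. Then (23) gives

$$2^{-k}\sum_{i\in I_k}\langle u_i-u_j,w_i-a^*\rangle\le C\delta_j+C2^{-k}\sum_{n<2^{k+1}}\beta_n.$$

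Combine this with (25), let $k\to\infty$, and then let $j\to\infty$. We arrive at

$$\limsup_{k\to\infty}2^{-k}\sum_{i\in I_k}\langle u_i-a^*,w_i-a^*\rangle\le0. \tag{26}$$

*Step 4. Strong convergence.* Write $E_n=E_n(a^*)$. Expanding $p_{n+1}=\tilde p_n-\eta_n\tilde r_n$ and using $\tilde E_n(a^*)\le E_n$, we get

$$E_{n+1}\le E_n-2\eta_nE_n+\eta_n\langle u_n-a^*,w_n-a^*\rangle+C\eta_n(\beta_n+\eta_n+\|\bar g_n\|).$$

By (23), $\sum_{n\in I_k}\|\bar g_n\|^2\le C$. By (20),
$$E_{2^{k+1}}-C\theta_k\le E_n\le E_{2^k}+C\theta_k\qquad(n\in I_k).$$
Summing over $I_k$ and using (26) gives $(1+2\theta_k)E_{2^{k+1}}\le E_{2^k}+\theta_kc_k$ with $\limsup c_k\le0$. Lemma 2 yields $E_{2^k}\to0$, and so $E_n\to0$. Since $\|y_n^\pm-a^*\|^2\le CE_n$, (i) is proved.

*Step 5. The rate.* The error bound forces $\Omega=\{a\}$. For large $n$ it gives

$$K^2G_n\ge\|w_n-a\|^2+\beta_n^4\|r_n\|^2\ge\beta_n^3E_n.$$

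Also $\|u_{n+1}-a\|^2\le4\tilde E_n(a)/\beta_n$. By (20) and (C₄), for large $n$,

$$E_{n+1}\le\Big(1+\frac{2\eta_n}{\beta_n}\Big)\Big(1-\frac{\beta_n^3}{4K^2}\Big)E_n\le e^{-\beta_n^3/(8K^2)}E_n.$$

This is the rate in (ii). If $A+B$ is $\mu$-strongly monotone, the inclusion $(Id-\nu B)x-(Id-\nu B)Tx\in\nu(A+B)Tx$ gives $\nu\mu\|Tx-a\|\le\|x-Tx\|$. So the error bound holds in that case.

For (iii), take

$$\beta_n=\min\Big\{\frac\delta2,\ \max\Big\{n^{-1/4},\ \sup_{j\ge n}(\psi(j)/j)^{1/4}\Big\}\Big\}.$$

Choose $k_1<k_2<\cdots$ with $\beta_{2^{k_i}}\le2^{-i-1}\delta$. Set $\theta_{k_i}=1/i$, and $\theta_k=0$ for all other $k$. Then Assumption 2 holds, and $\psi(n)\le n\beta_n^4=o\big(\sum_{j<n}\beta_j^3\big)$ for large $n$. □

### 3.3. Exact Selection Forces the Bias

A *method with prescribed coefficients* for the equation $Mx=0$ is an array of real numbers $(h_{nj})$ that does not depend on $M$. It generates the evaluation points

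$$x_n=x_0-\sum_{j<n}h_{nj}Mx_j. \tag{27}$$

No sign, size or memory restriction is imposed. Take $A=0$, $B=M$ and $S=Id-x_0$, with all initial points equal to $x_0$. Then Algorithms 1 and 2, scheme (4) with prescribed $(\mu_n)$, and the scheme of [15] all have this form.

Let $\mathcal M_1$ be the class of $1$-cocoercive operators on real Hilbert spaces that have a zero. Let $\mathcal M_2\subset\mathcal M_1$ consist of those that are gradients of convex functions.

**Theorem 3.** *Let $\ell\in\{1,2\}$. Suppose that (27) converges weakly to $Proj_{M^{-1}(0)}\,x_0$ for every $M\in\mathcal M_\ell$ and every $x_0$. Then, for every $M\in\mathcal M_\ell$ and every $x_0$ with $Mx_0\ne0$,*

$$\sum_{n\ge1}n^{\ell-1}\sup_{j\ge n}\|Mx_j\|=\infty.$$

*In particular, $\operatorname{dist}(x_n,M^{-1}(0))$ is not $O(n^{-\ell-\varepsilon})$ for any $\varepsilon>0$.*

**Proof.** For linear $M$ one has $x_n=P_n(M)x_0$, where $P_n$ is a real polynomial of degree at most $n$ with $P_n(0)=1$. Take a diagonal operator whose eigenvalues are dense in $[0,1]$ if $\ell=2$, and in the disc $|\lambda-\frac12|\le\frac12$ if $\ell=1$. In the second case the complex sequence space is regarded as a real Hilbert space.

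By the uniform boundedness principle, $|P_n|\le K$ on this interval or disc for all $n$, with some $K\ge1$. Put $\lambda_k=2^{-\ell(k+1)}/(4K)\le\frac12$. Lemma 4 gives

$$P_j(\lambda_k)\ge\tfrac12\qquad(j<2^{k+1}). \tag{28}$$

Suppose that the series converges for some $M$ and $x_0$. Write $g_j=Mx_j$, $\omega_n=\sup_{j\ge n}\|g_j\|$, $a=Proj_{M^{-1}(0)}\,x_0$ and $R=\|x_0-a\|>0$. If $\ell=2$, write $M=\nabla f$ with $\min f=0$. Define

$$\Delta_j(z)=\begin{cases}\langle g_j,x_j-z\rangle-\|g_j\|^2,&\ell=1,\\ \langle g_j,x_j-z\rangle-f(x_j)-\frac12\|g_j\|^2,&\ell=2.\end{cases}$$

The standard inequalities for cocoercive operators and smooth convex functions give $\Delta_j(a)\ge0$. Hence $\Delta_j(x_0)\ge-R\omega_j$.

Now run the method with $M'=\operatorname{diag}(\lambda_k)_{k\ge0}$ from the point $x_0'$ whose $k$th coordinate is $(16R\,\omega_{2^k-1}/\lambda_k)^{1/2}$. These coordinates are square summable by Cauchy condensation. Let $\Delta_j'$ be the corresponding quantity for this run. If $2^k-1\le j<2^{k+1}-1$, then (28) yields

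$$\Delta_j'(0)\ge\tfrac12\lambda_k(1-\lambda_k)P_j(\lambda_k)^2\,\frac{16R\,\omega_{2^k-1}}{\lambda_k}\ge R\omega_j.$$

Thus $\Delta_j(x_0)+\Delta_j'(0)\ge0$ for all $j$.

Consider the points $X_j=(x_j,x_j')$, with the values of $M\oplus M'$ at them. Add the point $Z=(x_0,0)$ with operator value $0$ and, if $\ell=2$, function value $0$. This family satisfies the hypotheses of Lemma 3:

- The conditions between two points $X_i,X_j$ hold because $M\oplus M'\in\mathcal M_\ell$.
- The conditions involving $Z$ are the inequality just proved and, if $\ell=2$, the usual bound of half the squared gradient by the objective gap.

Hence some $\widehat M\in\mathcal M_\ell$ vanishes at $Z$ and generates the same sequence $(X_j)$. This sequence converges weakly to $(a,0)$. But $Z$ is strictly closer to $X_0$ than $(a,0)$ is, which contradicts the hypothesis for $\widehat M$. The last claim follows from $\|Mx\|\le\operatorname{dist}(x,M^{-1}(0))$. □

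**Remark 3.** For $\ell=1$ the theorem is sharp. Let $\eta_n\in(0,1)$ decrease to $0$ with $\sum\eta_n=\infty$. Halpern's method $x_{n+1}=\eta_nx_0+(1-\eta_n)(x_n-Mx_n)$ satisfies the hypothesis [27], and for $M=Id$ it gives $x_{n+1}=\eta_nx_0$. For $\ell=2$, the threshold exponent is the critical Tikhonov exponent of [15].

## 4. Application to Sparse Signal Reconstruction

The experiment in [1] applies (4), with $S=Id$ and $\eta_n=1/n$, to

$$\min_x\ \tfrac12\|Qx-b\|_2^2+\alpha\|x\|_1,\qquad0<\alpha<\|Q^{\mathsf T}b\|_\infty, \tag{29}$$

where $Q$ is a Gaussian matrix. With probability one, (29) has a unique solution $a$ [28], and $a\ne0$. The objective has quadratic growth near $a$ [29], although it is not strongly convex when $Q$ has fewer rows than columns.

For scheme (4), the identity $p_{n+1}-a=(1-\delta/n)(q_n-a)-\delta a/n$ gives

$$\|p_{n+1}-a\|+\|q_n-a\|\ge\frac{\delta\|a\|}n\qquad(n\ge\delta),$$

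for every choice of the inertial parameters. By Theorem 1(iii), all iterates of Algorithm 1 with $0<\nu<\|Q\|^{-2}$ converge to $a$ linearly. The same coefficients give strong convergence on every problem satisfying Assumption 1.

This comparison is asymptotic, and we report no numerical experiment. The constants have not been optimized. In particular, the iterated logarithm makes the threshold $N_0$ in Theorem 1(ii) very large.

## 5. Conclusions

In composite convex minimization, one algorithm with prescribed coefficients combines strong convergence, the objective rate $o(n^{-2})$, and a linear rate at a unique minimizer with quadratic growth. The price is an arbitrarily small error in the choice among several solutions. Theorem 3 shows that no method with prescribed coefficients can avoid this price.

For general monotone inclusions we obtained every subexponential rate on strongly monotone problems, but not a linear one. Whether a linear rate is compatible with strong convergence for prescribed coefficients in that class is left open.
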